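\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lap}{\mathcal{L}}

\title{Sharp Worst-Case Thresholds for Synchronized Circular Motion of Multi-Agent Systems With Two-Level Interaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies unit-speed agents with second-order rotational dynamics that are steered into a synchronized circular formation by the two-level feedback law of Jain and Ghose. The network is fixed and undirected. It is the sum of a local layer, with nonnegative weights and maximum weighted degree $d$, and an overlay whose extreme nontrivial Laplacian eigenvalues are $\lambda_-\le\lambda_+$. We prove that the agents synchronize from almost every initial state, for all positive gains, if
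$\lambda_++d/2<2\lambda_-$.
With the same data, the known condition-number criterion needs $2d$ in place of $d/2$. Whenever $d>0$, $\lambda_-\ge0$ and the reverse strict inequality holds, we construct a network with these parameters on which an open set of initial states never synchronizes. In particular, an all-to-all overlay of link weight above $d/(2N)$ synchronizes every local layer on $N$ agents, and the threshold for a ring is exactly $1/N$ when $6$ divides $N$. Finally, let $D$ be large and let $N$ be a sufficiently large multiple of $12$. We show that some $D$-regular overlay synchronizes every local layer of degree below $2D-12\sqrt D$, whereas every overlay with weights in $[0,1]$ and degrees at most $D$ fails for some unweighted local layer of degree $2D+O(D^{3/4})$.
\end{abstract}

\section{Introduction}
Teams of vehicles used for ocean sampling, patrolling or target monitoring are often asked to circle prescribed points with coordinated headings. Their communication tends to have two levels. Most links are local and are dictated by the mission, for instance by a division of the team into subgroups. A second set of links, which we call the overlay, is added to hold the whole team together. In this article, we determine how strong the overlay must be if the headings are to synchronize whatever the local links are.

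Laplacian-based laws for circular formations were developed in \cite{SPL07} and \cite{SPL08}. In \cite{JG}, Jain and Ghose extend them to second-order rotational dynamics, and state convergence to synchronized formations on connected circulant graphs. This convergence need not hold from almost every initial state, because such graphs can carry stable twisted states, in which the headings wind around the circle \cite{WSG}. The six-agent ring simulated in \cite{JG} is an example. In Section VI-B of \cite{JG}, an all-to-all graph is added, with equal weight, to the graphs of the subgroups. That construction raises the two questions of this paper: how weak can the added layer be, and can it be made sparse?

Almost global synchronization can be enforced by exchanging auxiliary variables \cite{SPL08} or by reshaping the coupling function \cite{SS}. For sinusoidal coupling, it is a property of the network and has been studied at length for the Kuramoto model. In \cite{LXB} and \cite{KST}, it is derived from a large minimum degree, and the critical degree fraction has recently been determined, with computer assistance, in \cite{OK}. In \cite{ABK}, it is proved for sufficiently good expanders. In \cite{RW}, Rakoto Endor and Waldspurger show that it holds if the nonzero Laplacian eigenvalues of a connected network have ratio less than $2$. In \cite{McRae}, McRae extends this criterion to diagonally preconditioned Laplacians, recovers many earlier results from it, and shows that the constant $2$ is optimal even for unweighted graphs.

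These results do not settle the two-level problem, because adding attractive links can destroy synchronization \cite{LXB}. McRae points out that his criterion survives the addition of arbitrary attractive links on spheres of dimension at least two, but not on the circle \cite[Sec.~2]{McRae}. Suppose that the overlay has extreme nontrivial Laplacian eigenvalues $\lambda_-\le\lambda_+$, and that all we know of the local layer is that its weights are nonnegative and its maximum degree is $d$. The nontrivial eigenvalues of the sum then lie in $[\lambda_-,\lambda_++2d]$, so the criterion of \cite{RW}, \cite{McRae} asks for $\lambda_++2d<2\lambda_-$.

The main contribution of this paper is the sharp form of this condition,
\begin{equation}\label{main}
\lambda_++\frac d2<2\lambda_- ,
\end{equation}
together with two lower bounds. The first lower bound shows that the boundary in \eqref{main} cannot be moved at any point with $d>0$. The extremal headings form a regular hexagon, and the ring simulated in \cite{JG} is a worst local layer. The second makes no assumption on the spectrum. It shows that, among overlays with weights in $[0,1]$ and large maximum degree $D$, none can withstand local degrees beyond $(2+o(1))D$, while \eqref{main} shows that random regular overlays reach this value. Here the number of agents is a large multiple of $12$. All of these results are proved for the nonlinear second-order closed loop.

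The paper is organized as follows. Section II gives the model and the control law. Section III relates the closed loop to the phase potential. Condition \eqref{main} is proved sufficient in Section IV and sharp in Section V. Sparse overlays are treated in Section VI, and Section VII concludes.

\section{System Description and Problem Statement}

\subsection{Agent Model}
As in \cite{JG}, there are $N\ge2$ agents with positions $r_k\in\mathbb C$, headings $\theta_k\in\mathbb S^1$ and angular velocities $\omega_k\in\mathbb R$, which obey
\begin{equation}\label{model}
\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=\omega_k,\qquad \dot\omega_k=u_k .
\end{equation}
The desired angular velocity is $\Omega_d>0$, and the desired radius is $\rho_d=1/\Omega_d$. Agent $k$ is assigned a fixed center $c_k$, which may be common to a subgroup or to the whole team. Its orbit error is $e_k=r_k-c_k+i\rho_de^{i\theta_k}$. Collisions are ignored.

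\subsection{Notations}
For $x,y\in\mathbb C^N$, we write $\langle x,y\rangle=\operatorname{Re}(x^*y)$ and $|x|=\langle x,x\rangle^{1/2}$. Products and functions of vectors are taken entrywise, $\mathbf 1$ is the vector of ones, and $t_+=\max\{t,0\}$. An arrangement $\theta\in\mathbb T^N$ is synchronized if its entries are equal.

We fix node weights $m_k>0$, which are used only in the analysis and equal $1$ unless stated otherwise. Put
\[
M=\sum_km_k,\qquad \E[x]=\frac1M\sum_km_kx_k,\qquad \Var(x)=\frac1M\sum_km_k\big|x_k-\E[x]\big|^2 .
\]

\subsection{Representation of Two-Level Communication Topology}
The local layer $A=[a_{jk}]$ and the overlay $B=[b_{jk}]$ are real symmetric matrices with zero diagonal. We always assume $a_{jk}\ge0$, while the $b_{jk}$ may have either sign. The two Laplacians are $\Lap_A=\operatorname{diag}(A\mathbf 1)-A$ and $\Lap_B=\operatorname{diag}(B\mathbf 1)-B$, and the total weights are $w_{jk}=a_{jk}+b_{jk}$. Define
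\begin{equation}\label{data}
d=\max_k\frac1{m_k}\sum_ja_{jk},\qquad
\lambda_-=\min_x\frac{\langle x,\Lap_Bx\rangle}{M\Var(x)},\qquad
\lambda_+=\max_x\frac{\langle x,\Lap_Bx\rangle}{M\Var(x)},
\end{equation}
where $x$ ranges over the nonconstant vectors in $\mathbb C^N$. For unit node weights, $d$ is the maximum weighted degree of $A$, and $\lambda_\pm$ are the extreme eigenvalues of $\Lap_B$ on $\mathbf 1^\perp$.

\subsection{Phase Potential and Control Law}
The phase potential is
\[
W(\theta)=\tfrac12\big\langle e^{i\theta},(\Lap_A+\Lap_B)e^{i\theta}\big\rangle=\sum_{j<k}w_{jk}\big(1-\cos(\theta_j-\theta_k)\big),
\]
and the control law is
\begin{equation}\label{law}
u_k=-\alpha(\omega_k-\Omega_d)+\beta\big\langle r_k-c_k,e^{i\theta_k}\big\rangle-\gamma\frac{\partial W}{\partial\theta_k},\qquad \alpha,\gamma>0,\quad\beta\ge0 .
\end{equation}
With the gains $\kappa>0>K$ of \cite{JG}, the choice $(\alpha,\beta,\gamma)=(\kappa\rho_d,\kappa\Omega_d^2,-K\Omega_d^2)$ gives the common-circle and two-level synchronizing laws of that paper. The choice $(-K,0,-K)$ gives its law for individual circles.

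We call the network \emph{almost globally synchronizing} if, for every choice of $\alpha,\beta,\gamma,\Omega_d$ and the centers, the following holds from Lebesgue-almost every initial state: $\theta_j-\theta_k\to0$ and $\omega_k\to\Omega_d$ for all $j,k$, and each $e_k$ converges, with limit zero if $\beta>0$. The problem is to find the values of $(\lambda_-,\lambda_+,d)$ that guarantee this property.

\section{From the Phase Potential to Collective Motion}
An arrangement $\theta$ is \emph{second-order critical} if
\begin{align}
\sum_jw_{jk}\sin(\theta_j-\theta_k)&=0\quad\text{for all }k,\label{first}\\
\sum_{j<k}w_{jk}\cos(\theta_j-\theta_k)(x_j-x_k)^2&\ge0\quad\text{for all }x\in\mathbb R^N,\label{second}
\end{align}
that is, if the gradient of $W$ vanishes and its Hessian is positive semidefinite. A \emph{trap} is a nonempty open set $\mathcal U\subset\mathbb T^N$ whose closure contains no synchronized arrangement and which satisfies $\inf_{\mathcal U}W<\min_{\partial\mathcal U}W$.

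We use two classical facts.
\begin{itemize}
\item[(F1)] If $f$ is real analytic near $x_0$, there are $C>0$ and $\vartheta\in(0,1/2]$ such that $|f(x)-f(x_0)|^{1-\vartheta}\le C|\nabla f(x)|$ near $x_0$ \cite{Loj}.
\item[(F2)] Suppose that the linearization of a smooth flow at an equilibrium has an eigenvalue with positive real part. Then the equilibrium has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension \cite[Thm.~III.7]{Shub}.
\end{itemize}
The next lemma adapts a known use of (F1) for damped second-order systems \cite{HJ} to the law \eqref{law}, in which the orbit errors are not directly damped.

\begin{lem}\label{dyn}
Consider the system \eqref{model} under the law \eqref{law}.
\begin{itemize}
\item[(i)] If every second-order critical arrangement is synchronized, the network is almost globally synchronizing.
\item[(ii)] If $W$ has a trap, then for every choice of gains there is a nonempty open set of initial states from which the headings stay bounded away from synchronization.
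\end{itemize}
\end{lem}

\begin{IEEEproof}
Put $\phi_k=\theta_k-\Omega_dt$, $\nu_k=\omega_k-\Omega_d$ and $p_k+iq_k=e_ke^{-i\theta_k}$. Then $\dot e_k=-\rho_d\nu_ke^{i\theta_k}$, and the closed loop becomes the autonomous system
\begin{equation}\label{closed}
\dot\phi=\nu,\qquad \dot\nu=-\alpha\nu+\beta p-\gamma\nabla W(\phi),\qquad
\dot p_k=(\Omega_d+\nu_k)q_k-\rho_d\nu_k,\qquad \dot q_k=-(\Omega_d+\nu_k)p_k .
\end{equation}
If $\beta=0$, the first two equations are closed, and $p,q$ are to be omitted below. As in \cite{JG}, the composite potential
\[
H=\tfrac12|\nu|^2+\tfrac12\beta\Omega_d\big(|p|^2+|q|^2\big)+\gamma W(\phi)
\]
satisfies $\dot H=-\alpha|\nu|^2$. Hence solutions are bounded, and $H$ decreases to a limit $H_\infty$.

For (ii), take the initial states with $\phi\in\mathcal U$ and $H<\gamma\min_{\partial\mathcal U}W$. They form a nonempty open set. Since $\gamma W\le H$, the arrangement $\phi$ never reaches $\partial\mathcal U$.

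For (i), we first show that every solution converges. Let $g=\nabla W(\phi)$ and $y=(\nu,p,q,g)$. Along a given solution, $\dot y=Jy+O(|\nu|)$, where $J$ is the constant matrix of the linear system
\[
\dot\nu=\beta p-\gamma g,\qquad\dot p=\Omega_dq,\qquad\dot q=-\Omega_dp,\qquad\dot g=0 .
\]
This system is observable from $\nu$. Indeed, $\nu\equiv0$ makes $\beta p=\gamma g$ constant, which forces $q=p=g=0$. Positivity of the observability Gramian and the variation of constants formula therefore give
\[
|y(t)|\le Cv(t),\qquad v(t)^2=\int_t^{t+1}|\nu|^2 ,
\]
where, here and below, constants may depend on the solution. Thus $y\to0$ and $\gamma W(\phi)\to H_\infty$.

Let $H_n=H(n)-H_\infty$, so that $H_n-H_{n+1}=\alpha v(n)^2$. Cover the compact set $\{\gamma W=H_\infty\}$ by finitely many neighborhoods given by (F1). For some $\vartheta\in(0,1/2]$ and all large $n$, we obtain $H_n^{1-\vartheta}\le C'|y(n)|\le C''v(n)$. If $H_n=0$ for some $n$, then $\nu$ vanishes from that time on. Otherwise, by concavity,
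\[
H_n^\vartheta-H_{n+1}^\vartheta\ge\vartheta H_n^{\vartheta-1}\alpha v(n)^2\ge\frac{\vartheta\alpha}{C''}\,v(n).
\]
In both cases $\int_0^\infty|\nu|\le\sum_nv(n)<\infty$. Hence $\phi$ converges to a critical point of $W$, and each $e_k$ converges, with limit zero if $\beta>0$.

By hypothesis, the Hessian of $W$ at a critical point that is not synchronized has an eigenvalue $-\mu<0$. Along the corresponding eigenvector, the linearization of \eqref{closed} has characteristic polynomial
\[
(s^2+\alpha s-\gamma\mu)(s^2+\Omega_d^2)+\beta\rho_ds^2 ,
\]
or $s^2+\alpha s-\gamma\mu$ if $\beta=0$. It is negative at $s=0$, so it has a positive root. Cover all such equilibria by countably many neighborhoods given by (F2). A solution converging to one of these equilibria lies, at some integer time, in one of countably many null sets. Since the flow maps are local diffeomorphisms, the corresponding initial states form a null set.
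\end{IEEEproof}

\section{Achieving Synchronized Formation}
We combine \eqref{second}, in the directions $\cos\theta$ and $\sin\theta$, with a multiple of \eqref{first}. These directions are used in \cite{LXB} and \cite{KST}, and adding multiples of \eqref{first} is also an established device; see, for example, the pair kernels of \cite{OK}. The difficulty here is that the overlay must be estimated through its spectrum and the local layer link by link, with the same multiplier in both estimates. The following moment inequality supplies such a multiplier.

\begin{lem}\label{moment}
Let $\theta\in\mathbb T^N$ satisfy $\E[e^{i\theta}]=R\in[0,1)$. Put $\tau=\min\{R,\sqrt3/2\}$ and
\[
U=\Var\big(e^{2i\theta}-\tau e^{i\theta}\big),\qquad
T=\E\big[(1-2\tau\cos\theta)_+^2\big],\qquad
V=\Big(1+\frac{\tau^2}2\Big)(1-R^2).
\]
Then $U\le V$ and $U+T\le2V$.
\end{lem}

\begin{IEEEproof}
Let $\sigma=1-R^2$ and $s=2\E[\sin^2\theta]$. Since $\E[\cos^2\theta]\ge R^2$, we have $0\le s\le2\sigma$. The real part of $\E[e^{2i\theta}-\tau e^{i\theta}]$ is $1-s-\tau R$, so
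\[
U\le1-2\tau R+\tau^2-(1-s-\tau R)^2=\tau^2\sigma+F,\qquad F:=2(1-\tau R)s-s^2 .
\]
It is therefore enough to prove that
\begin{equation}\label{two}
F\le\Big(1-\frac{\tau^2}2\Big)\sigma\qquad\text{and}\qquad F+T\le2\sigma .
\end{equation}

\emph{First inequality.} If $\tau=R$, then $F=2\sigma s-s^2\le\sigma^2=(1-\tau^2)\sigma$. Otherwise $\tau=\sqrt3/2<R$, the required bound is $5\sigma/8$, and
\[
2(1-\tau R)=\sigma+\tfrac14+(R-\tau)^2\le\sigma+\tfrac5{16}.
\]
Thus $F\le5s/16+s(\sigma-s)$. For $\sigma\le s\le2\sigma$, this is at most $5\sigma/8$. For $s\le\sigma$, it is at most $5\sigma/16+\sigma^2/4\le5\sigma/8$.

\emph{Second inequality, $R\le1/2$.} Here $\tau=R$ and $T\le\E[(1-2R\cos\theta)^2]=1-2R^2s$. Hence
\[
2\sigma-F-T\ge(s-1+2R^2)^2+2R^2(1-2R^2)\ge0 .
\]

\emph{Second inequality, $R>1/2$.} Here $\tau>1/2$. On $[-1,1]$, the convex function $(1-2\tau\xi)_+$ lies below its chord $(1+2\tau)(1-\xi)/2$. Since $\E[(1-\cos\theta)^2]=2(1-R)-s/2$, we get
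\[
T\le(1+2\tau)^2\,\frac{1-R}2-(1+2\tau)^2\,\frac s8 .
\]
Put $\Delta=3-4\tau^2\ge0$. Then $4\le(1+2\tau)^2=4(1+\tau)-\Delta\le4(1+R)-\Delta$, and therefore
\[
T\le2\sigma-\frac{\Delta(1-R)}2-\frac s2 .
\]
Moreover, $2(1-\tau R)\le2-2\tau^2=(1+\Delta)/2$. It follows that
\[
2\sigma-F-T\ge\frac{\Delta(1-R)}2-\frac{\Delta s}2+s^2\ge\frac\Delta{16}\big(8(1-R)-\Delta\big).
\]
Either $\Delta=0$, or $\tau=R$ and $8(1-R)-\Delta=4(1-R)^2+1>0$. This proves \eqref{two}.
\end{IEEEproof}

\begin{thm}\label{suff}
Suppose that, for some choice of positive node weights, the quantities \eqref{data} satisfy $\lambda_++d/2<2\lambda_-$. Then every second-order critical arrangement of $W$ is synchronized, and the network is almost globally synchronizing.
\end{thm}

\begin{IEEEproof}
Assume that $\theta$ is second-order critical and not synchronized. After a common rotation, $z=e^{i\theta}$ has $\E[z]=R\in[0,1)$. Take $\tau,U,T,V$ from Lemma~\ref{moment}, and write $C_{jk}=\cos(\theta_j-\theta_k)$.

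Adding \eqref{second} for $x=\cos\theta$ and $x=\sin\theta$ gives $\sum_{j<k}w_{jk}C_{jk}(1-C_{jk})\ge0$. Next, multiply \eqref{first} by $\sin\theta_k$, sum over $k$, and use the identity
\[
\sin(\theta_j-\theta_k)(\sin\theta_j-\sin\theta_k)=(1-C_{jk})(\cos\theta_j+\cos\theta_k).
\]
This gives $\sum_{j<k}w_{jk}(1-C_{jk})(\cos\theta_j+\cos\theta_k)=0$. Consequently,
\begin{equation}\label{kernel}
\sum_{j<k}(a_{jk}+b_{jk})\Phi_{jk}\ge0,\qquad
\Phi_{jk}=4(1-C_{jk})\big(C_{jk}-\tau(\cos\theta_j+\cos\theta_k)\big).
\end{equation}

\emph{The overlay.} Let $f=z^2-\tau z$. Since $f_j-f_k=(z_j-z_k)(z_j+z_k-\tau)$ and $|z_j-z_k|^2=2(1-C_{jk})$, we have
\[
\Phi_{jk}=|f_j-f_k|^2-(2+\tau^2)|z_j-z_k|^2 .
\]
By \eqref{data},
\begin{equation}\label{over}
\sum_{j<k}b_{jk}\Phi_{jk}=\langle f,\Lap_Bf\rangle-(2+\tau^2)\langle z,\Lap_Bz\rangle\le M(\lambda_+U-2\lambda_-V).
\end{equation}

\emph{The local layer.} For $x\ge0$ and real $t$, we have $4x(t-x)\le t_+^2$. Apply this with $x=1-C_{jk}$ and $t=1-\tau(\cos\theta_j+\cos\theta_k)$. By convexity of $t_+^2$,
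\[
\Phi_{jk}\le\tfrac12(1-2\tau\cos\theta_j)_+^2+\tfrac12(1-2\tau\cos\theta_k)_+^2 .
\]
Since $a_{jk}\ge0$ and $\sum_ja_{jk}\le dm_k$,
\begin{equation}\label{loc}
\sum_{j<k}a_{jk}\Phi_{jk}\le\frac d2MT .
\end{equation}

The hypothesis gives $d/2<2\lambda_--\lambda_+\le\lambda_+$. From \eqref{kernel}--\eqref{loc} and Lemma~\ref{moment}, we obtain
\[
0\le\Big(\lambda_+-\frac d2\Big)U+\frac d2(U+T)-2\lambda_-V\le\Big(\lambda_++\frac d2-2\lambda_-\Big)V<0 ,
\]
which is a contradiction. The last assertion follows from Lemma~\ref{dyn}(i).
\end{IEEEproof}

\begin{remark}
For $d=0$, the first assertion of Theorem~\ref{suff} is the criterion of \cite{RW} for the circle, and the node weights play the role of the preconditioner in \cite{McRae}. A given network may be split into $A$ and $B$ in any way with $A\ge0$, so Theorem~\ref{suff} covers every network covered by that criterion.
\end{remark}

\begin{cor}\label{complete}
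The network is almost globally synchronizing in each of the following cases.
\begin{itemize}
\item[(i)] The local layer has maximum weighted degree $d$, and $b_{jk}=\varepsilon>d/(2N)$ for all $j\ne k$.
\item[(ii)] The local layer has positive weighted degrees $d_1,\dots,d_N$, and $b_{jk}=\varepsilon d_jd_k/\sum_ld_l$ for all $j\neq k$, with $\varepsilon>1/2$.
\end{itemize}
\end{cor}

\begin{IEEEproof}
In (i), $\lambda_\pm=\varepsilon N$. In (ii), take $m_k=d_k$, so that $d=1$ and $\lambda_\pm=\varepsilon$.
\end{IEEEproof}

{\it Example~1:} The two-level network simulated in \cite{JG} has $N=12$ agents in three subgroups, with $d=3$ and an all-to-all weight $\varepsilon=1$. By Corollary~\ref{complete}(i), any $\varepsilon>1/8$ synchronizes the whole team almost globally. The same weight works for every other local layer of degree at most $3$ on these agents.

\section{Hexagonal Patterns That Prevent Synchronization}
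From now on, the node weights equal $1$. We call a local layer \emph{hexagonal of degree $d>0$} if there is an arrangement $\psi$, with all entries multiples of $\pi/3$, having the following property. Every agent $k$ has links of total weight $d/2$ to agents with phase $\psi_k+\pi/3$, links of total weight $d/2$ to agents with phase $\psi_k-\pi/3$, and no other local links.

If $6$ divides $N$, every circulant graph whose jumps are congruent to $\pm1$ modulo $6$ is hexagonal, with $\psi_k=\pi k/3$. This includes the ring. A disjoint union of such graphs of equal degree is also hexagonal.

\begin{thm}\label{sharp}
Let $d>0$ and $0\le\lambda_-\le\lambda_+$ satisfy $\lambda_++d/2>2\lambda_-$. Let $A$ be any hexagonal layer of degree $d$, and put
\begin{equation}\label{bex}
b_{jk}=\frac{\lambda_++2(\lambda_+-\lambda_-)\cos(\psi_j-\psi_k)}N,\qquad j\ne k .
\end{equation}
Then the extreme eigenvalues of $\Lap_B$ on $\mathbf 1^\perp$ are $\lambda_-$ and $\lambda_+$, and $W$ has a trap. The weights \eqref{bex} are nonnegative if $\lambda_+\le2\lambda_-$.
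\end{thm}

\begin{IEEEproof}
The last assertion is immediate. Within a component of $A$, count the weight between two consecutive phase classes from both sides. This shows that the six classes of that component have equal size. Hence $\sum_ke^{i\ell\psi_k}=0$ over each component for $\ell=1,\dots,5$. It follows that
\[
\Pi_0=\frac1N\mathbf 1\mathbf 1^T,\qquad \Pi_\ell=\Big[\frac2N\cos\ell(\psi_j-\psi_k)\Big]_{j,k}\quad(\ell=1,2)
\]
are mutually orthogonal projections. The range of $\Pi_1$ is spanned by $\cos\psi$ and $\sin\psi$.

Put $\mu=\lambda_+-\lambda_-$. Diagonal weights do not affect a Laplacian, so
\[
\Lap_B=\lambda_+(I-\Pi_0)-\mu\Pi_1 ,
\]
which has the stated eigenvalues. Also, $\Lap_Be^{i\psi}=\lambda_-e^{i\psi}$ and $\Lap_Ae^{i\psi}=(d/2)e^{i\psi}$. Thus $\partial W/\partial\theta_k=(\lambda_-+d/2)\langle ie^{i\psi_k},e^{i\psi_k}\rangle=0$ at $\psi$.

The Hessian at $\psi$ is the Laplacian of the weights $w_{jk}\cos(\psi_j-\psi_k)$. On local links the cosine equals $1/2$. On the overlay,
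\[
Nb_{jk}\cos(\psi_j-\psi_k)=\mu+\lambda_+\cos(\psi_j-\psi_k)+\mu\cos2(\psi_j-\psi_k).
\]
Therefore
\begin{equation}\label{hess}
\nabla^2W(\psi)=\frac12\Lap_A+\mu\Big(I-\Pi_0-\frac12\Pi_2\Big)-\frac{\lambda_+}2\Pi_1 .
\end{equation}
On the range of $\Pi_1$, this matrix acts as multiplication by
\[
\frac d4+\mu-\frac{\lambda_+}2=\frac12\Big(\lambda_++\frac d2-2\lambda_-\Big)>0 .
\]
On the orthogonal complement, only the first two terms of \eqref{hess} remain, and both are positive semidefinite.

If $\mu>0$, the kernel of \eqref{hess} is spanned by $\mathbf 1$. In this case, let $\mathcal T$ be the circle of common rotations of $\psi$. If $\mu=0$, the kernel is spanned by the indicators of the components of $A$. In this case, let $\mathcal T$ be the torus obtained by rotating the components independently. The overlay is then uniform, and the preceding calculation holds at each point of $\mathcal T$.

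In both cases, $\mathcal T$ is a compact connected manifold of critical points, and the Hessian is positive definite in the normal directions. Moreover, $\sum_ke^{i\theta_k}=0$ on $\mathcal T$. By Taylor's theorem, a sufficiently thin tubular neighborhood of $\mathcal T$ is a trap.
\end{IEEEproof}

\begin{cor}\label{exact}
Let the local layer be hexagonal of degree $d$, and let $b_{jk}=\varepsilon\ge0$ for all $j\ne k$. If $\varepsilon>d/(2N)$, the network is almost globally synchronizing. If $\varepsilon<d/(2N)$, then for every choice of gains a nonempty open set of initial states fails to synchronize.
\end{cor}

\begin{IEEEproof}
Use Corollary~\ref{complete}(i) for the first assertion. For the second, use Theorem~\ref{sharp} with $\lambda_\pm=\varepsilon N$, and Lemma~\ref{dyn}(ii).
\end{IEEEproof}

{\it Example~2:} For the six-agent ring of \cite{JG}, the critical all-to-all weight is exactly $1/6$. For a ring whose length $N$ is any multiple of $6$, it is exactly $1/N$. By comparison, the nontrivial Laplacian eigenvalues of the combined network range from $\varepsilon N+2-2\cos(2\pi/N)$ to $\varepsilon N+4$. Their ratio is below $2$ only when $\varepsilon N>4\cos(2\pi/N)$. On long rings, the condition-number criterion thus asks for nearly four times the necessary weight, even when the spectrum is known exactly.

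\section{Overlays With Limited Communication}
We now allow each agent overlay links of total weight at most $D$, with $D$ independent of $N$. Call an $h$-regular simple graph \emph{good} if all its adjacency eigenvalues on $\mathbf 1^\perp$ have modulus at most $2\sqrt h$. Friedman's theorem \cite{Fri}, \cite{Bor} implies that, for fixed $h\ge3$, a uniformly random $h$-regular graph on $n$ vertices is good with probability tending to one as $n\to\infty$ with $nh$ even.

A good $D$-regular overlay satisfies \eqref{main} for local degrees up to about $2D$. Theorem~\ref{sharp} does not exclude a better design, since it concerns the special overlays \eqref{bex}. The next theorem applies to every overlay with weights in $[0,1]$. The hexagonal arrangement is in general no longer an equilibrium, so we construct the trap by a direct estimate of $W$.

\begin{thm}\label{universal}
Let $D>0$, and let $h$ be an integer with $D+40D^{3/4}\le h\le2D$. Let $X$ be a good $h$-regular graph on $n$ vertices, and let $N=6n$. Then, for every overlay on $N$ agents with $0\le b_{jk}\le1$ and $\sum_jb_{jk}\le D$ for all $k$, there is a connected, unweighted, $2h$-regular local layer for which $W$ has a trap.
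\end{thm}

\begin{IEEEproof}
The hypothesis forces $D\ge40^4$, so $\delta:=D^{-1/4}\le1/40$. We use the normalized inner product $(x,y)=\langle x,y\rangle/N$ and its norm $\|\cdot\|$.

\emph{The local layer.} On $\mathbb Z_6\times V(X)$, join $(l,v)$ to $(l\pm1,v')$ whenever $v$ and $v'$ are adjacent in $X$. This graph is $2h$-regular. It is connected because $X$ is connected and not bipartite. Its adjacency matrix $A$ is the tensor product of those of the six-cycle and of $X$. Let $\zeta=e^{i\psi}$, where $\psi_{(l,v)}=\pi l/3$. The vectors $\zeta^\ell$, $\ell\in\mathbb Z_6$, are orthonormal eigenvectors of $A$ with eigenvalues $2h\cos(\pi\ell/3)$. On the orthogonal complement of their complex span, $A$ has norm at most $4\sqrt h$.

Assign the agents to the vertices by a uniformly random bijection. For $\ell=1,2$ and $j\ne j'$, the expectation of $\zeta_j^\ell\overline{\zeta_{j'}^\ell}$ is $-1/(N-1)$. Hence the expectation of $|(B\zeta^\ell)_k|^2$ is at most $\sum_jb_{jk}^2\le D$. We may therefore fix an assignment with
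\begin{equation}\label{small}
\|B\zeta^{-1}\|^2+\|B\zeta\|^2+\|B\zeta^2\|^2=2\|B\zeta\|^2+\|B\zeta^2\|^2\le3D .
\end{equation}

\emph{The candidate trap.} Let
\[
\mathcal U=\big\{\theta:\ \min_{\chi\in\mathbb R}\|e^{i\theta}-e^{i\chi}\zeta\|<\delta\big\}.
\]
This open set contains $\psi$. The minimum equals $\sqrt2$ at synchronized arrangements, so none lies in the closure of $\mathcal U$. It remains to prove that $W(\theta)>W(\psi)$ for $\theta\in\partial\mathcal U$.

Rotate $\theta$ so that the minimum is attained at $\chi=0$, and write $e^{i\theta}=\zeta+y$ with $\|y\|=\delta$. Put $\hat y_\ell=N^{-1}\sum_ky_k\zeta_k^{-\ell}$. The choice of rotation makes $\hat y_1$ real. Since $|\zeta_k+y_k|=1$,
\[
\bar\zeta_ky_k+\zeta_k\bar y_k=-|y_k|^2 .
\]
Multiplying by $\zeta_k^{-\ell}$ and averaging over $k$, we get $\hat y_1=-\delta^2/2$ and $\big|\hat y_{1+\ell}+\overline{\hat y_{1-\ell}}\big|\le\delta^2$. As $|\hat y_\ell|\le\delta$, this gives
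\begin{equation}\label{pair}
\big||\hat y_2|^2-|\hat y_0|^2\big|\le2\delta^3,\qquad\big||\hat y_3|^2-|\hat y_{-1}|^2\big|\le2\delta^3 .
\end{equation}
Split $y=y'+y''$, where $y''=\hat y_{-1}\zeta^{-1}+\hat y_1\zeta+\hat y_2\zeta^2$. By \eqref{pair},
\[
\|y''\|^2\le|\hat y_3|^2+|\hat y_0|^2+4\delta^3+\delta^4/4\le\|y'\|^2+5\delta^3 .
\]
Since $\|y'\|^2+\|y''\|^2=\delta^2$, it follows that $\|y'\|^2\ge\delta^2/3$.

\emph{The potential on the boundary.} Up to an additive constant, $W(\theta)=-\frac N2\big(e^{i\theta},(A+B)e^{i\theta}\big)$. Using $A\zeta=h\zeta$ and $2(y,\zeta)=-\delta^2$, we obtain the exact formula
\begin{equation}\label{diff}
\frac2N\big(W(\theta)-W(\psi)\big)=\big(y,(hI-A)y\big)-(y,By)-2(y,B\zeta).
\end{equation}
The eigenvalues of $hI-A$ on $\zeta^0,\zeta^{\pm1},\zeta^{\pm2},\zeta^3$ are $-h,0,2h,3h$, respectively, and its other eigenvalues are at least $h-4\sqrt h$. With \eqref{pair}, this yields
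\[
\big(y,(hI-A)y\big)\ge h\|y'\|^2+2h\big(|\hat y_2|^2-|\hat y_0|^2\big)-4\sqrt h\,\delta^2\ge h\|y'\|^2-4h\delta^3-4\sqrt h\,\delta^2 .
\]
The operator norm of $B$ is at most $D$. By \eqref{small} and the Cauchy--Schwarz inequality, $\|By''\|\le2\sqrt D\,\delta$ and $2(y,B\zeta)\le3\sqrt D\,\delta$. Thus
\[
(y,By)=(y',By')+(y+y',By'')\le D\|y'\|^2+4\sqrt D\,\delta^2 .
\]
Substituting these bounds and using $h\le2D$, we find that \eqref{diff} is at least
\[
\delta^2\Big(\frac{h-D}3-8D\delta-10\sqrt D-\frac{3\sqrt D}\delta\Big)\ge\delta^2D^{3/4}\Big(\frac{40}3-8-\frac14-3\Big)>0 .
\]
Hence $\mathcal U$ is a trap.
\end{IEEEproof}

\begin{cor}\label{sparse}
Let $D$ be a fixed integer.
\begin{itemize}
\item[(i)] Let $D\ge37$. With probability tending to one as $N\to\infty$ with $ND$ even, a uniformly random $D$-regular overlay makes the network almost globally synchronizing for all local layers of degree $d<2D-12\sqrt D$ simultaneously.
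\item[(ii)] Let $D\ge40^4$, and let $N$ be a sufficiently large multiple of $12$. For every overlay with weights in $[0,1]$ and weighted degrees at most $D$, there is a connected unweighted local layer of degree at most $2D+80D^{3/4}+2$ such that, for every choice of gains, a nonempty open set of initial states fails to synchronize.
\end{itemize}
\end{cor}

\begin{IEEEproof}
A good $D$-regular overlay has $\lambda_-\ge D-2\sqrt D$ and $\lambda_+\le D+2\sqrt D$, so (i) follows from Theorem~\ref{suff}. For (ii), take $h=\lceil D+40D^{3/4}\rceil\le2D$. A good $h$-regular graph on $N/6$ vertices exists by Friedman's theorem. Now apply Theorem~\ref{universal} and Lemma~\ref{dyn}(ii).
\end{IEEEproof}

{\it Example~3:} A good overlay with $D=144$ links per agent synchronizes every unweighted local layer of degree at most $143$, however large the team is, and even if the local layer is chosen after the overlay. With the same eigenvalue bounds, the condition $\lambda_++2d<2\lambda_-$ covers degrees up to $35$.

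\begin{remark}
The constants in Theorem~\ref{universal} have not been optimized. Its purpose is to identify the leading term $2D$, and it gives no information for small $D$.
\end{remark}

\section{Conclusions}
The strength of overlay needed by a two-level network of second-order agents has been determined in the worst case over local layers of given degree. The condition $\lambda_++d/2<2\lambda_-$ guarantees almost global synchronization, and hexagonal patterns show that its boundary cannot be moved. An all-to-all overlay needs a total weight $\varepsilon N$ of just over half the local degree. Sparse random overlays achieve the same ratio asymptotically as their degree grows, and no overlay with weights in $[0,1]$ and the same maximum degree improves on it. We have not decided what happens when equality holds in \eqref{main}. The correct order of the error term in Corollary~\ref{sparse}, balanced formations and time-varying layers also remain open.

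\end{document}
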